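# On Steering an Endless Stream to Exact Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A data distribution is *ideal* if its Bayes optimal classifier is exactly fair for every cost-sensitive risk. Known methods for steering data to an ideal distribution need the true distribution. Replacing it by an estimate leaves a bias that a large enough steered dataset will expose. We show how to remove this bias without any distributional assumption.

For binary labels with base rates bounded away from 0 and 1, our procedure takes $O(\varepsilon^{-2}\log(m/\varepsilon\beta))$ examples from each class of each of $m$ groups and announces an explicit distribution. It then steers an infinite stream of individuals, seeing each label only after that individual has been steered. With probability $1-\beta$, the *entire* steered stream coincides with an i.i.d. sample from the announced distribution. On this distribution every classifier of the steered feature has exactly equalized odds, and the distribution is ideal once base rates are reweighed. For all costs at once, it is within $\varepsilon$ of the best fair randomized thresholding of a given score. The sample size is optimal up to a constant when $\beta\le\varepsilon$. Without label feedback, steering $N$ individuals requires $\Omega(N)$ examples. For any number of classes, nontrivial exact steering requires the class-conditional distributions within each group to be linearly independent, and under this condition every sufficiently fair representation can be made exact.

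## 1 Introduction

Fair pre-processing aims to repair data once, so that everyone who later learns from it obtains a fair model. Kamiran and Calders [2] reweigh groups and classes, and Calmon et al. [3] optimize over randomized transformations of the data. Sharma, Deshpande, Bhattacharyya and Shah [1] give this program a precise goal. They call a distribution *ideal* if minimizing any cost-sensitive risk on it yields an exactly fair classifier, and they steer Gaussian data to nearby ideal distributions.

Their guarantee needs a parametric family with known parameters, and their steering map depends on the class label, which is unavailable when a decision is made. They note that finite samples give them only approximate fairness, and they leave the finite-sample and nonparametric settings to future work.

When the distribution is known, the label is not needed. Hardt, Price and Srebro [4] show that the error rates attainable under equalized odds form the intersection of the groups' ROC regions. By Blackwell's theorem [5], one randomized representation attains the whole intersection. Representations that are independent of the group given the label are also studied in [6, 7].

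When the distribution is unknown, exactness appears out of reach. Woodworth et al. [8] observe that a predictor learned from $n$ examples cannot be guaranteed to have exactly equalized odds, and they obtain a disparity of order $n^{-1/2}$. Distribution-free post-processing [9], certified representations [10] and online fair learning [11] also work with a positive tolerance. Chzhen and Schreuder [12] use ranks to obtain exact demographic parity, for one new individual and on average over the training sample.

We ask for a guarantee about the whole steered dataset. However long it grows, it should have the same joint law as an i.i.d. sample from an exactly ideal distribution. Every learning algorithm and every audit then behaves as it would on ideal data. We show that this is achievable, at the sample cost of ordinary estimation, provided that labels are revealed after the decisions. To our knowledge, no earlier method gives such a guarantee.

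The closest idea is Vovk's theorem that successive online conformal $p$-values are independent and uniform [13], which is related to Basu's theorem [14]. However, a class-conditional $p$-value is uniform only for the class it is computed against. We need one output, computed without the label, that has a prescribed law under every class and retains almost all of the fair predictive information. We build it from stopped random walks. Obtaining exact probabilities from samples is the subject of Bernoulli factories [16], which Dughmi et al. [17] use for exact incentive compatibility.

### 1.1 Our Results

- We define exact steering of a stream (Definition 3.1) and reduce it to a one-step condition, under which the same labelled examples can be reused indefinitely (Theorem 3.4).
- For binary labels, we steer every distribution exactly, in polynomial time and with near-optimal utility for all costs simultaneously (Theorem 4.1, Corollary 4.2).
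- We prove a matching lower bound on the sample size and show that label feedback is necessary (Proposition 4.6).
- For multiple classes, we identify linear independence as the condition that decides whether exact steering is possible (Theorem 5.1).

## 2 Problem Setup and Preliminaries

There are $m$ groups and a set $\mathcal Y$ of $K$ classes. A *cell* is a pair $(y,a)$. The unknown law of the features $X$ in that cell is $P_{ya}$, and $P=(P_{ya})$. A classifier has *equalized odds* if its output is independent of $A$ given $Y$, and *demographic parity* if its output is independent of $A$. Bayes classifiers break ties in the same way in all groups.

A *steering procedure* first receives independent examples from every cell. It announces laws $Q=(Q_y)_{y\in\mathcal Y}$ on a finite set $\mathcal Z$. These laws do not depend on the group. Then, for $t=1,2,\dots$:

1. An *arrival process* chooses a cell $(y_t,a_t)$, and $X_t\sim P_{y_ta_t}$ is drawn afresh.
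2. The procedure sees $(X_t,a_t)$ and outputs $Z_t\in\mathcal Z$.
3. The label $y_t$ is revealed.

The *transcript* is the sequence $(y_t,a_t,Z_t)_t$. The arrival process may be random and may depend on $P$, $Q$ and the transcript so far. Arrivals are *$\pi$-balanced* if they are i.i.d. with $\Pr(Y=y\mid A=a)\ge\pi$ for all $y,a$. They are *uniform* if they are i.i.d. uniform over the cells.

We write $C,c$ for positive absolute constants that may change from line to line. We use Wald's identity, the maximal forms of the Hoeffding and Bernstein inequalities, and the DKW inequality [22]. The last says that the empirical distribution function of $n$ points has uniform error above $u$ with probability at most $2e^{-2nu^2}$.

## 3 Ideal Streams for Fair Classification

**Definition 3.1.** The *ideal stream* uses the same announcement and arrival process, but draws each $Z_t$ afresh from $Q_{y_t}$. A procedure is *$\beta$-exact* at $P$ if the laws of $(Q,\text{transcript})$ in the real and ideal streams are within total variation distance $\beta$.

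Equivalently, the two streams can be coupled so that, with probability at least $1-\beta$, they agree at all times. Thus $\beta$ is a single failure probability for the whole stream.

**Proposition 3.2.** *If arrivals are i.i.d. with probabilities $q_{ya}$, then given $Q$ the ideal stream is i.i.d. from $\tilde D(z,a,y)=q_{ya}Q_y(z)$. Every classifier of $Z$ has equalized odds on $\tilde D$, including one learned from an earlier part of the stream. If $q$ is a product distribution, as it is after the reweighing of [2], then $\tilde D$ is ideal for both equalized odds and demographic parity.*

### 3.1 A One-Step Condition for Exactness

Fix $Q$. A *one-step rule of size $j$* for a group is a Markov kernel $T_S(z\mid x)$ that depends on an array $S$ of $j$ examples from each class of that group.

**Definition 3.3.** The rule has *defect at most $\delta$* at $P$ if there are bounded real functions $\tilde T_S(z\mid x)$ and $\hat Q_{y,S}(z)$ with two properties. First, for *every* choice $P'$ of the group's class-conditional laws and all $y,z$,
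$$\mathrm E_{S\sim P',\,X\sim P'_y}\,\tilde T_S(z\mid X)=\mathrm E_{S\sim P'}\,\hat Q_{y,S}(z).\tag{1}$$
Second, under $P$, for each $y$ and with $X$ drawn from class $y$,
$$\mathrm E\|T_S(\cdot\mid X)-\tilde T_S(\cdot\mid X)\|_1+\mathrm E\|\hat Q_{y,S}-Q_y\|_1\le\delta.\tag{2}$$

These functions may also use internal coins, since averaging over the coins preserves (1) and (2).

The *recycling procedure* keeps a pool for each cell, initially of $n$ examples. At time $t$, let $n_t$ be the size of the smallest pool of group $a_t$. The procedure shuffles that group's pools, takes the first $n_t$ examples of each as $S$, and draws $Z_t\sim T_S(\cdot\mid X_t)$. When $y_t$ is revealed, it adds $X_t$ to pool $(y_t,a_t)$.

**Theorem 3.4.** *Suppose every group has a rule of size $j$ and defect at most $\delta(j)$ at $P$, for each $j\ge n$. Then for every arrival process, the real and ideal transcripts of the recycling procedure are within total variation distance*
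$$\mathrm E\sum_t\delta(n_t),$$
*with the expectation taken in the ideal stream. For $\pi$-balanced arrivals this is at most $(Km/\pi)\sum_{j\ge n}\delta(j)$.*

The proofs are in Appendix A. The output $Z_t$ does leak information about the pool that produced it. The point of the theorem is that adding $X_t$ to the pool and shuffling cancels the leak.

## 4 Finding the Optimal Ideal Stream

Let $\mathcal Y=\{-1,+1\}$, and fix any real score $f(x,a)$, such as the output of a pretrained model. A randomized classifier is *monotone* if, within each group, its acceptance probability is nondecreasing in $f$. Randomized group-specific thresholds are monotone.

We call $Q$ *$\varepsilon$-optimal* if, for every monotone classifier with equalized odds under $P$, some randomized classifier of $Z$ has false positive and false negative rates under $Q$ that are each at most $\varepsilon$ larger. This bounds the excess risk for every cost matrix and every base rate.

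**Theorem 4.1.** *Let $\varepsilon\in(0,1)$ and $n\ge C\varepsilon^{-2}\log(2m)$. There is a polynomial-time steering procedure with $|\mathcal Z|=O(1/\varepsilon)$ that uses a pilot sample and an initial pool of $n$ examples each per cell. For every $P$, the following hold with probability at least $1-e^{-c\varepsilon^2n}$ over the pilot.*

1. *The announced $Q$ is $\varepsilon$-optimal.*
2. *Given the pilot, for every arrival process, the real and ideal transcripts are within total variation distance $\mathrm E\sum_te^{-c\varepsilon^2n_t}$.*

The bound $n_t\ge n$ and the last statement of Theorem 3.4 give the following.

**Corollary 4.2.** *The procedure is $\beta$-exact at every $P$, and $Q$ is $\varepsilon$-optimal with probability at least $1-\beta$, using*

- *$n=O(\varepsilon^{-2}\log(mN/\beta))$ for any $N$ arrivals, even adversarial ones;*
- *$n=O(\varepsilon^{-2}\log(m/(\varepsilon\pi\beta)))$ for an infinite $\pi$-balanced stream.*

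We describe a construction that is $150\varepsilon$-optimal. Rescaling $\varepsilon$ gives the theorem. The proofs are in Appendix B.

### 4.1 Announcing the Target

For $h:\mathbb R\to[0,1]$, write $P_{ya}h$ for the mean of $h(f(X,a))$ in cell $(y,a)$. Define
$$G_a(s)=\sup\{g:\ P_{ya}h=s+yg\text{ for }y=\pm1,\text{ for some nondecreasing }h\},\qquad G=\min_aG_a.$$
The function $G_a$ is the upper ROC boundary of group $a$ in rotated coordinates. It is concave and lies between $0$ and $\min(s,1-s)$, so it is 1-Lipschitz. The same is true of $G$. Let $\hat G_a$ and $\hat G$ be the corresponding functions for the empirical pilot laws $\hat P_{ya}$.

Choose $L=2^J$ with $1/\varepsilon\le L<2/\varepsilon$. All output densities on $[0,1)$ will be constant on $L$ equal bins, and $\mathcal Z$ is the set of bins.

A *node* is a dyadic interval $I\subseteq[0,1)$ of length $2^{-k}$, with depth $0\le k<J$. Its left and right halves $I_0,I_1$ have length $q=2^{-k-1}$. Put $\varepsilon_k=2^{-k/8}\varepsilon$, and note that $2^k\varepsilon<1$. Let $d_H$ denote the increment of $\hat G$ over an interval $H$.

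**Lemma 4.3.** *From the pilot we can compute, in polynomial time, a randomized map from scores to $U\in[0,1)$ for each group. With probability at least $1-e^{-c\varepsilon^2n}$, we have $\|\hat G-G\|_\infty\le\varepsilon$ and*
$$|P_{ya}(U\in H)-(q+y\,d_H)|\le\varepsilon_k/4\tag{3}$$
*for all $y,a,k$ and every half $H$ of a node of depth $k$.*

Call such a pilot *accurate*. For each node, set
$$\kappa_I=\tfrac12(d_{I_0}-d_{I_1})\in[0,q],\qquad\psi_I=\mathbf 1_{I_0}-\mathbf 1_{I_1}.$$
A node is *active* if $\kappa_I\ge6\varepsilon_k$. For active nodes define
$$\rho_I=1-\frac{6\varepsilon_k}{\kappa_I},\qquad\theta_I=\omega_I\Big(1-\frac{2\varepsilon_k}{q}\Big)\Big(1-\frac{2\varepsilon_k}{\kappa_I}\Big),\qquad\text{where }\ \omega_I=\prod_{I'\supsetneq I}\rho_{I'}.$$
For inactive nodes put $\rho_I=\theta_I=0$. We announce the densities
$$Q_y(z)=1+2y\sum_I\theta_I\kappa_I\,\frac{\psi_I(z)}{|I|}.\tag{4}$$
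This is the Haar expansion of $1+y\hat G'$ with shrunken coefficients. The shrinkage leaves room to correct the pilot's errors.

### 4.2 Steering to the Target

The correction requires dividing by unknown means without bias. A stopped random walk does this.

**Lemma 4.4.** *Fix a nominal mean $\mu^\circ$, a tolerance $0<r\le\mu^\circ/6$ and an integer length $\ell\ge1/r$. Put $\lambda=\mu^\circ-2r$ and $b=\lceil\lambda\ell\rceil$. Let $W_i$ be the partial sums of $\ell'\le\ell$ i.i.d. variables in $\{-1,0,1\}$ with mean $\mu$, where $\ell'$ is independent of these variables. Let $\nu$ be the first time that $|W_i|=b$, or $\ell'$ if there is none. Set*
$$\alpha=\lambda\nu/b\in[0,1],\qquad\gamma=W_\nu/b\in[-1,1].$$
*Then $\mu\,\mathrm E\alpha=\lambda\,\mathrm E\gamma$, whatever the value of $\mu$.*

*Call the walk regular if $\ell'=\ell$ and $|W_i-i\mu^\circ|\le r\ell$ for all $i\le\ell$. A regular walk has $\gamma=1$ and $\alpha\ge1-3r/\mu^\circ$.*

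We now define the one-step rule of size $j\ge n$ for one group. View $S$ as $j$ rows, each holding one example of each class. From each row keep the example with a uniformly random label, and pass it through the pilot map. This gives i.i.d. pairs $(U,Y)$.

Allocate three batches of $j_k=\lfloor2^{-k/2}j/12\rfloor$ pairs to depth $k$. All batches are disjoint, which is possible because $3\sum_kj_k\le j$. At each active node $I$ of depth $k$, run three walks.

- **Two mass walks.** For $e=0,1$, use the increments $\mathbf 1\{U\in I_e\}$ from batch $e+1$. Take nominal mean $q$, tolerance $\varepsilon_k$ and length $j_k$. Call the results $(\alpha_e,\gamma_e)$.
- **One label walk.** In the third batch, pair the $i$-th point in $I_0$ with the $i$-th point in $I_1$. The increment is half of the first label minus half of the second. Take nominal mean $\kappa_I/q$, tolerance $\varepsilon_k/q$ and length $\lceil qj_k/2\rceil$, stopping early if the pairs run out. Call the result $(\alpha_*,\gamma_*)$.

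These lengths are admissible because $j_k\varepsilon_k\ge cj\varepsilon^2\ge2$. Set
$$c_{I,0}=\alpha_*\alpha_0\gamma_1,\qquad c_{I,1}=\alpha_*\alpha_1\gamma_0,$$
with both equal to zero at inactive nodes. Let $\chi_I$ be the indicator that all walks at strict ancestors of $I$ are regular.

To steer a new individual, pass the score through the pilot map to get $u$, and draw $Z$ from the density
$$1+\sum_I\omega_I\chi_I\big(c_{I,0}\mathbf 1_{I_0}(u)-c_{I,1}\mathbf 1_{I_1}(u)\big)\frac{\psi_I(z)}{|I|}.\tag{5}$$

**Proposition 4.5.** *Expressions (4) and (5) are always probability densities. If the pilot is accurate, then $Q$ is $150\varepsilon$-optimal and the rule has defect at most $e^{-c\varepsilon^2j}$.*

Theorem 4.1 follows from Lemma 4.3, Proposition 4.5 and Theorem 3.4.

**Remark (Beyond a fixed score).** If $f$ is the likelihood ratio within each group, then $G_a$ bounds all classifiers, by the Neyman–Pearson lemma. In that case $Q$ competes with *every* classifier that has equalized odds.

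More generally, let $\mathcal H$ be a hypothesis class. Suppose that in each group, with equally likely labels, thresholds of $f$ come within $\varepsilon'$ of $\sup_{h\in\mathcal H}\mathrm E[(Y-\lambda)h]$ for every $\lambda\in[-1,1]$. Taking $\lambda$ to be a supergradient of $G_a$ at $s$ shows that mixtures from $\mathcal H$ have $g\le G_a(s)+\varepsilon'$. Hence $Q$ is within $\varepsilon+\varepsilon'$ of all fair mixtures from $\mathcal H$. Learning such scores is the subject of omniprediction [18, 19].

### 4.3 Lower Bounds

**Proposition 4.6.** *Let $m\ge2$, $\varepsilon\le1/8$ and $\beta\le1/10$. Suppose a procedure uses $n\ge1$ initial examples per cell. Suppose that, for every $P$ and uniform arrivals, it is $\beta$-exact and its announcement is $\varepsilon$-optimal with probability at least $1-\beta$. The following hold already for $X\in\{\pm1\}$ and $f(x,a)=x$.*

1. *If the stream is infinite, then $n\ge c\,\varepsilon^{-2}\log(m/\beta)$.*
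2. *If $m=2$, the stream has length $N$ and its labels are withheld, then $n\ge cN$.*

**Remark (Delayed labels).** If each label is revealed within $\Delta$ steps, we can use $\Delta$ sets of pools in rotation with a single pilot. The proof of Theorem 3.4 still applies. Part 2 shows that a cost linear in $\Delta$ cannot be avoided.

## 5 Multi-class Classification

Let $X\in\mathbb R^d$ and $K\ge2$. Define the Gram matrices
$$\Gamma_a(y,y')=\iint e^{-\|x-x'\|^2}P_{ya}(dx)P_{y'a}(dx'),\qquad\sigma(P)=\min_a\lambda_{\min}(\Gamma_a).$$
The Gaussian kernel has a strictly positive Fourier transform. Therefore $\sigma(P)>0$ exactly when the $K$ class-conditional laws are linearly independent within every group.

A *representation* is a kernel $R(z\mid x,a)$ with $L$ output values. Write $P_{ya}R$ for its law in cell $(y,a)$. Its *gap* is $\max_{y,a}\|P_{ya}R-P_{y1}R\|_\infty$.

**Theorem 5.1.** *Consider infinite streams.*

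1. *Let $\varepsilon,\sigma,\beta\in(0,1)$ and $\tau=\sigma\varepsilon/(20KL)$. Given any representation $R$, there is a polynomial-time procedure that uses $O(\tau^{-4}\log^2(m/(\pi\beta\tau)))$ examples per cell and is $\beta$-exact at every $P$ for $\pi$-balanced arrivals. If $\sigma(P)\ge\sigma$ and $R$ has gap at most $\tau$, then with probability at least $1-\beta$,*
$$d_{\rm TV}(Q_y,P_{ya}R)\le2\varepsilon\quad\text{for all }y,a.$$
2. *Suppose a procedure is $\beta$-exact at every $P$ for uniform arrivals. At any $P$ with $\sigma(P)=0$, with probability at least $1-\beta$ it announces laws $Q_y$ that are all equal.*

The proof is in Appendix C.

**Remark (Gaussian distributions).** Distinct Gaussian laws are linearly independent [20]. Part 1 therefore covers the model of [1] whenever the classes within each group are distinct, and exactness survives if the model is wrong. By contrast, take three distinct classes, one of which is a mixture of the other two. Part 2 then forces uninformative output, even when all groups are identical and the raw data is already ideal.

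## 6 Discussion and Future Work

Exact steering does not require knowing the data distribution. A finite sample chooses the target, and label feedback then holds an unlimited stream on that target. For binary labels, the estimation error affects only utility, where it has the usual size.

The results have three limits. We steer to a finite representation and measure its quality by downstream risk, whereas [1] stay in the feature space and minimize KL divergence. The guarantee concerns the transcript, so it does not cover an observer who also sees the raw features. Finally, every label must eventually be revealed.

It would be valuable to know what is possible when labels are observed only after favourable decisions. The optimal sample size in Theorem 5.1 is also open.

**Broader Impact.** Exact statistical parity is relative to the recorded labels and does not correct bias in them. The procedure also randomizes individual outcomes, which may be unacceptable in some applications.

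## A Proofs for Section 3

**Proof of Proposition 3.2.** Under $\tilde D$, the variable $Z$ is independent of $A$ given $Y$, and so is every randomized function of $Z$. Later points of the ideal stream are independent of earlier ones, so this also holds for a classifier learned from the earlier points.

If $q$ is a product distribution, then $(Z,Y)$ is independent of $A$. The posterior of $Y$ given $(Z,A)$ then depends only on $Z$. Hence so does the Bayes classifier for every cost matrix, and both parities follow. ∎

**Proof of Theorem 3.4.** We first recall a fact due to Halmos [15]. Suppose a bounded function of several samples is symmetric within each sample and has mean zero under all choices of the sampling laws. Then it vanishes identically.

To see this, take laws supported on finitely many given points. The mean is a polynomial in their weights, homogeneous in the weights of each law. It vanishes on the product of simplices, and hence everywhere. Its coefficients are positive multiples of the values of the function.

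*One step.* Suppose the pools of group $a$ are independent i.i.d. samples, with smallest size $j$, and let $X\sim P_{ya}$ arrive. Let $\mathcal B$ be the collection of unordered pools after $X$ has been inserted. Conditional expectation given $\mathcal B$ is averaging over permutations within the enlarged pools, an operation that does not depend on $P$.

By (1) and the fact above, this average of $\tilde T_S(z\mid X)-\hat Q_{y,S}(z)$ is zero. Therefore
$$\Pr(Z=\cdot\mid\mathcal B)-Q_y=\mathrm E\big[T_S(\cdot\mid X)-\tilde T_S(\cdot\mid X)+\hat Q_{y,S}-Q_y\ \big|\ \mathcal B\big].$$
By (2), the law of $(Z,\mathcal B)$ is within $\delta(j)$ of $Q_y\otimes\mathrm{Law}(\mathcal B)$.

*Many steps.* Let $\mathsf R_t$ be the real joint law of the transcript and the unordered pools after $t$ steps. Let $\mathsf I_t$ be the law of the ideal transcript together with fresh i.i.d. pools of the sizes that this transcript dictates. Then $\mathsf R_0=\mathsf I_0$.

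One real step is a Markov kernel $\mathsf K$ on such states. Conditioning on the transcript and the next cell, the one-step bound gives $d_{\rm TV}(\mathsf I_{t-1}\mathsf K,\mathsf I_t)\le\mathrm E\,\delta(n_t)$. Kernels contract total variation, so
$$d_{\rm TV}(\mathsf R_t,\mathsf I_t)\le d_{\rm TV}(\mathsf R_{t-1},\mathsf I_{t-1})+\mathrm E\,\delta(n_t).$$
Sum over $t$ and discard the pools. The distance between the laws of two infinite sequences is the supremum of the distances between their finite prefixes, which proves the first claim.

For $\pi$-balanced arrivals, bound $\delta(n_t)$ by the sum of $\delta$ over the sizes of all $K$ pools of group $a_t$. While pool $(y,a)$ has a given size $j$, the expected number of arrivals from group $a$ is at most $1/\pi$. Summing over $y$, $a$ and $j\ge n$ proves the second claim. ∎

## B Proofs for Section 4

**Proof of Lemma 4.3.** *Construction.* Fix a group. Consider chains $0=h_0\le h_1\le\dots\le h_L=1$ of nondecreasing functions on the observed scores such that
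$$\hat P_{ya}h_i=i/L+y\,g_i\quad(y=\pm1),\qquad g_i\ge\hat G(i/L).$$
Such a chain exists. Indeed, $\hat G_a$ is the upper hull of the points given by threshold classifiers. Thresholds are nested, so interpolating between consecutive hull vertices gives a chain with $g_i=\hat G_a(i/L)$.

Choose a chain that minimizes $\sum_ig_i$, by linear programming. We claim that $g_i=\hat G(i/L)$ for all $i$. If not, take the least $i$ that maximizes $g_i-\hat G(i/L)$. Then $0<i<L$, and concavity of $\hat G$ gives $g_i>(g_{i-1}+g_{i+1})/2$. Moving $h_i$ slightly towards $(h_{i-1}+h_{i+1})/2$ preserves all constraints and lowers $g_i$, a contradiction.

Extend the $h_i$ to $\mathbb R$ as step functions, preserving monotonicity and order. Define the pilot map by $\Pr(U<i/L\mid\text{score})=h_i(\text{score})$, with $U$ uniform within its bin. Then $\hat P_{ya}(U\in H)=q+yd_H\le2q$ for every half $H$ of a node.

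*Local deviations.* Fix a cell and a depth $k$. Represent the score as a nondecreasing function of a uniform variable $V$. Split the range of $V$ into $1/q$ windows of length $q$. Let $\Delta_k$ be the largest difference between the empirical and true mass of an interval contained in a window.

Apply Bernstein's inequality to the number of points in a window, and DKW conditionally on that number. For $u\le q$, the deviation in that window exceeds $u$ with probability at most $4e^{-cnu^2/q}$. Hence $\Delta_k\le\varepsilon_k/28$ for all cells and depths, except with probability
$$\sum_k16m\,2^k\exp(-cn\varepsilon^22^{3k/4})\le e^{-c'n\varepsilon^2}.$$
The last inequality uses $n\varepsilon^2\ge C\log(2m)$. Assume this event from now on.

We have $\Pr(U\in H\mid V)=F=F_1-F_2$, where $F_1\ge F_2$ are nondecreasing functions of $V$ with values in $[0,1]$. On a window $W$, write
$$F=c_W+(F_1-\inf_WF_1)-(F_2-\inf_WF_2),\qquad0\le c_W\le\inf_WF+\operatorname{osc}_WF_2.$$
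Integrating over level sets, the empirical and true means of $F$ differ by at most
$$\Delta_k\sum_W\big(c_W+\operatorname{osc}_WF_1+\operatorname{osc}_WF_2\big)\le\Delta_k\Big(3+\sum_W\inf_WF\Big).$$
Each window has empirical mass at least $q-\Delta_k\ge q/2$, and the empirical mean of $F$ is at most $2q$. So $\sum_W\inf_WF\le4$, and the difference is at most $7\Delta_k\le\varepsilon_k/4$. This proves (3).

Finally, $|\hat P_{ya}h-P_{ya}h|\le2\Delta_0$ for every nondecreasing $h$. Since $G_a$ and $\hat G_a$ are 1-Lipschitz, they differ by at most $4\cdot\varepsilon/28\le\varepsilon$. The same bound holds for their minima over $a$. ∎

**Proof of Lemma 4.4.** Wald's identity, conditionally on $\ell'$, gives $\mathrm EW_\nu=\mu\,\mathrm E\nu$. This is the first claim.

A regular walk has $W_i\ge-r\ell>-b$ for all $i$, and $W_\ell\ge(\mu^\circ-r)\ell\ge\lambda\ell+1\ge b$. It therefore stops at $+b$, so $\gamma=1$. Regularity also gives $\nu\mu^\circ\ge b-r\ell$. Since $r\ell/b\le r/\lambda$, we get $\alpha\ge(\lambda-r)/\mu^\circ=1-3r/\mu^\circ$. ∎

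**Proof of Proposition 4.5.** Since $\kappa_I\le q$, every node satisfies
$$\omega_I\rho_I\le\theta_I\le\omega_I\le1.\tag{6}$$
If the three walks at an active node $I$ are regular, Lemma 4.4 gives
$$c_{I,e}\ge(1-3\varepsilon_k/\kappa_I)(1-3\varepsilon_k/q)\ge\rho_I.\tag{7}$$

*Step 1: both expressions are densities.* Both integrate to one, so it suffices to check nonnegativity.

Fix $z$, and let $I^k$ be the dyadic interval of depth $k$ containing it. Put $D_k=1+y\,d_{I^k}/|I^k|\ge0$, so that $D_0=1$. Then
$$Q_y(z)=D_0+\sum_{k<J}\theta_{I^k}(D_{k+1}-D_k).$$
By (6), $\theta_{I^k}$ is nonincreasing in $k$. Thus $Q_y(z)$ is a convex combination of the $D_k$.

For (5), we show by induction that the sum of the constant term and the terms of depth less than $k$ is at least $\omega_I\chi_I\mathbf 1_I(z)/|I|$. Here $I$ is the interval of depth $k$ containing $u$. This holds for $k=0$. If $u\in I_e$, then adding depth $k$ gives at least
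$$\frac{\omega_I\chi_I}{|I|}\Big[(1+c_{I,e})\mathbf 1_{I_e}+(1-c_{I,e})\mathbf 1_{I_{1-e}}\Big]\ge\omega_I\chi_I\,\frac{1+c_{I,e}}2\,\frac{\mathbf 1_{I_e}}{|I_e|},$$
because $|c_{I,e}|\le1$. Either $\omega_{I_e}\chi_{I_e}=0$, or $I$ is active with regular walks. In the second case (7) gives $(1+c_{I,e})/2\ge\rho_I$. In both cases the induction continues.

*Step 2: utility.* Let $\Lambda_I$ be the tent function of height one on $I$. Integrating (4) gives $Q_y([0,s))=s+yG_Q(s)$, where $G_Q=\sum_I\theta_I\kappa_I\Lambda_I$.

The function $\bar G=\sum_I\kappa_I\Lambda_I$ is the linear interpolant of $\hat G$ on the grid of mesh $1/L$, so $\bar G\ge\hat G-\varepsilon$. On a node $I$, the sum $\sum_{I'\subseteq I}\kappa_{I'}\Lambda_{I'}$ is the height of $\bar G$ above its chord. By concavity, this is at most twice the height at the midpoint, that is, at most $2\kappa_I$.

By (6), $1-\theta_{I'}\le\sum_{I\supseteq I'}(1-\rho_I)$. Also $(1-\rho_I)\kappa_I\le6\varepsilon_k$ at every node. Hence
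$$\bar G(s)-G_Q(s)\le\sum_{I\ni s}(1-\rho_I)\sum_{I'\subseteq I}\kappa_{I'}\Lambda_{I'}(s)\le12\sum_k\varepsilon_k\le145\varepsilon.$$
For an accurate pilot, it follows that $G_Q\ge G-150\varepsilon$.

A monotone classifier with equalized odds accepts class $y$ with probability $s+yg$, for some $s$ and some $g\le G(s)$. Accepting when $Z<s$ increases each of its error rates by at most $150\varepsilon$.

*Step 3: the identity (1).* Take $\tilde T=T$. Let $\hat Q_{y,S}$ be (4) with $\theta_I$ replaced by $\theta_I\chi_I\gamma_0\gamma_1\gamma_*$ at each active node, using the walks of that node.

Let $P'$ be arbitrary, and fix an active node. For the pairs $(U,Y)$ generated under $P'$, put $p_e=\Pr(U\in I_e)$ and $\eta_e=\mathrm E[Y\mid U\in I_e]$, with $\eta_e=0$ if $p_e=0$. Then $P'_y(U\in I_e)=p_e(1+y\eta_e)$.

The increments of the mass walks have means $p_0$ and $p_1$. Conditionally on which points of the third batch fall in $I_0$ and $I_1$, the increments of the label walk are i.i.d. with mean $(\eta_0-\eta_1)/2$. Lemma 4.4 gives
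$$p_e\,\mathrm E\alpha_e=(q-2\varepsilon_k)\,\mathrm E\gamma_e,\qquad\frac{\eta_0-\eta_1}2\,\mathrm E\alpha_*=\frac{\kappa_I-2\varepsilon_k}{q}\,\mathrm E\gamma_*.$$
The three walks and $\chi_I$ use disjoint batches, so they are independent. Therefore
$$\begin{aligned}
&\mathrm E\big[\omega_I\chi_I\big(c_{I,0}\,p_0(1+y\eta_0)-c_{I,1}\,p_1(1+y\eta_1)\big)\big]\\
&\qquad=\omega_I\,\mathrm E\chi_I\,(q-2\varepsilon_k)\,\mathrm E\gamma_0\,\mathrm E\gamma_1\cdot y(\eta_0-\eta_1)\,\mathrm E\alpha_*\\
&\qquad=2y\,\theta_I\kappa_I\,\mathrm E[\chi_I\gamma_0\gamma_1\gamma_*].
\end{aligned}$$
The two sides of (1) thus have the same Haar coefficients.

*Step 4: the bound (2).* If all walks are regular, then $\hat Q_{y,S}=Q_y$. The slope of $\hat G$ decreases by at most 2 in total, so the $\kappa_I$ of depth $k$ sum to at most $q$. Hence $\|\hat Q_{y,S}-Q_y\|_1\le4\sum_I\kappa_I\le4$ always. It remains to bound the probability that some walk is irregular.

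Under $P$, inequality (3) gives $|p_e-q|\le\varepsilon_k/4$ and $|p_e\eta_e-d_{I_e}|\le\varepsilon_k/4$. Thus $|q\eta_e-d_{I_e}|\le\varepsilon_k/2$, and each walk's true mean is within half its tolerance of its nominal mean.

Recall that $\varepsilon_k\le q/6$ at an active node. Each of the following failures has probability at most $2\exp(-cj_k\varepsilon_k^2/q)$.

- A mass walk strays from its true mean path by more than $r\ell/2$. This follows from the maximal Bernstein inequality, as the increments have variance at most $2q$.
- Either half receives fewer than $qj_k/2$ points of the third batch. This follows from Bernstein's inequality, as $p_e\ge23q/24$.
- The label walk strays from its true mean path by more than $r\ell/2$. This follows from the maximal Hoeffding inequality.

If none of these occurs, the three walks are regular. Since $j_k\varepsilon_k^2/q\ge cj\varepsilon^22^{k/4}$ and $j\varepsilon^2\ge C$, the defect is at most
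$$C\sum_k2^k\exp(-cj\varepsilon^22^{k/4})\le e^{-c'j\varepsilon^2}.\qquad∎$$

**Proof of Proposition 4.6.** In both parts, let $X=Y$ with probability $(1+u_a)/2$ in both cells of group $a$, where $u_a\ge0$. Let $\varphi:\mathcal Z\to\{\pm1\}$ maximize the accuracy under $Q$ with equally likely labels, and write that accuracy as $(1+v(Q))/2$. If $Q$ is $\varepsilon$-optimal, then $v(Q)\ge\min_au_a-2\varepsilon$.

*Part 1.* Let $P^0$ have all $u_a=1/2$. Let $P^a$ differ only in having $u_a=1/2-4\varepsilon$. Consider the event $E=\{v(Q)<1/2-2\varepsilon\}$. Its probability under $P^0$ is at most $\beta$.

In the real stream, a decision in group $a$ is correct with conditional probability at most $(1+u_a)/2$ given the past. By the martingale strong law, the long-run accuracy of $\varphi$ in that group is almost surely at most this number. In the ideal stream it equals $(1+v(Q))/2$. So $E$ has probability at least $1-\beta$ under each $P^a$.

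The likelihood ratios of the initial sample under the $P^a$ are independent under $P^0$. Each has mean one and second moment at most $e^{43n\varepsilon^2}$. Applying Cauchy–Schwarz to $\mathbf 1_E$ and their average gives
$$(1-\beta)^2\le\beta\big(1+e^{43n\varepsilon^2}/m\big).$$
Hence $e^{43n\varepsilon^2}\ge m/(2\beta)$, which proves Part 1.

*Part 2.* Compare the instance $u=(1/2,1/2)$ with $u=(1/2,1/2+\zeta)$. Choose $\zeta=c/\sqrt n$ so that the initial samples are within total variation distance $1/10$. The unlabelled stream has the same law in both instances. Define
$$V_a=\frac1N\sum_{t:\,a_t=a}\varphi(Z_t)X_t,\qquad A_a=\frac1N\sum_{t:\,a_t=a}\varphi(Z_t)y_t.$$
The two laws of $(V_1,V_2)$ are then within distance $1/10$.

Given everything the procedure sees, the labels are independent with means $u_{a_t}X_t$. So $\mathrm E(A_a-u_aV_a)^2\le1/N$. In the ideal stream, $\mathrm E(A_a-v(Q)/2)^2\le1/N$. Moreover $v(Q)\ge1/4$ when $Q$ is $\varepsilon$-optimal.

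By Chebyshev's inequality, in each instance the event
$$|V_1/2-u_2V_2|\le40/\sqrt N,\qquad u_2V_2\ge1/8-20/\sqrt N$$
has probability at least $1-2\beta-0.04\ge3/4$. The two events therefore intersect. At a common point, $\zeta V_2\le80/\sqrt N$ and $V_2\ge1/4-40/\sqrt N$. This gives $n\ge cN$ for large $N$, and reducing $c$ covers the remaining $N$. ∎

## C Proofs for Section 5

**Proof of Theorem 5.1, Part 1.** Let $R'=(1-\varepsilon)R+\varepsilon/L$. Take $n=\lceil C\tau^{-4}\log^2(m/(\pi\beta\tau))\rceil$, and use two pilot samples and an initial pool of $n$ examples each per cell. Matrix norms below are operator norms.

*The announcement.* For group $a$ and class $y$, let $F_{a,y}(x)\in[0,1]$ be the average of $e^{-\|x-x'\|^2}$ over the first pilot's examples $x'$ in cell $(y,a)$. Put $M_a(y,y')=P_{ya}F_{a,y'}$. The second pilot gives empirical estimates $\hat M_a$ and $\hat P_{ya}R'$.

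Call the pilots *accurate* if all entries of $M_a-\Gamma_a$, $\hat M_a-M_a$ and $\hat P_{ya}R'-P_{ya}R'$ have absolute value at most $\tau$. By Hoeffding's inequality, this fails with probability at most $\beta/2$.

The procedure checks that every $\hat M_a$ has smallest singular value at least $\sigma/2$, and that $\|\hat P_{ya}R'-\hat P_{y1}R'\|_\infty\le3\tau$ for all $y,a$. If the check fails, it announces uniform laws and outputs independent uniform symbols, which is exact. Otherwise it announces $Q_y=\hat P_{y1}R'$.

If $\sigma(P)\ge\sigma$ and the gap is at most $\tau$, then accurate pilots pass the check, because $2K\tau\le\sigma/2$. From now on, assume only that the pilots are accurate and pass.

Fix a group and drop its index. Let $B$ be the $K\times L$ matrix with rows $Q_y-P_yR'$. Its entries are at most $4\tau$ in absolute value. This gives $d_{\rm TV}(Q_y,P_yR)\le2L\tau+\varepsilon\le2\varepsilon$. Put $H=\hat M^{-1}$, so that $\|H\|\le2/\sigma$.

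*The one-step rule.* We estimate a truncated Neumann series without bias, in the spirit of [21]. For size $j\ge n$, form $k=\lfloor\sqrt j\rfloor$ disjoint blocks of $k$ rows. Block 0 gives an unbiased empirical estimate $B^{(0)}$ of $B$. Blocks $i=1,\dots,k-1$ give unbiased empirical estimates $M^{(i)}$ of $M$. Put $E_i=\mathrm{Id}-M^{(i)}H$ and
$$\tilde T_S(\cdot\mid x)=R'(\cdot\mid x)+F(x)^{\mathsf T}H\sum_{i=0}^{k-2}E_i\cdots E_1B^{(0)},\qquad\hat Q_S=Q-E_{k-1}\cdots E_1B^{(0)},$$
where the empty product is the identity. The rows of $B^{(0)}$ sum to zero, so $\tilde T_S(\cdot\mid x)$ sums to one.

Let $P'$ be arbitrary, with corresponding matrices $M',B'$. By independence of the blocks, the left side of (1), as a matrix in $(y,z)$, equals
$$Q-B'+M'H\sum_{i=0}^{k-2}(\mathrm{Id}-M'H)^iB'=Q-(\mathrm{Id}-M'H)^{k-1}B'.$$
This is $\mathrm E\hat Q_S$, so (1) holds. Let $T_S(\cdot\mid x)$ equal $\tilde T_S(\cdot\mid x)$ when the latter is nonnegative, and $R'(\cdot\mid x)$ otherwise.

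*The defect.* Under $P$, all entries of all block estimates are within $\tau$ of their means, except with probability
$$p\le2kK(K+L)e^{-2k\tau^2}.$$
On that event, $\|E_i\|\le4K\tau/\sigma\le1/2$, and the entries of $B^{(0)}$ are at most $5\tau$ in absolute value. Each coordinate of $\tilde T_S-R'$ is then at most $20K\tau/\sigma=\varepsilon/L$ in absolute value. Hence $T_S=\tilde T_S$ on that event.

Since $k\ge\tau^{-2}$, we also have $\mathrm E\|E_i\|^2\le4K^2(\tau^2+1/k)/\sigma^2\le1/4$. By independence, each coordinate of $\tilde T_S-R'$ has $L^2$ norm at most $4K/\sigma$. Cauchy–Schwarz now bounds the defect by
$$\delta(j)=\frac{4KL}{\sigma}\sqrt p+L\sqrt K\,2^{1-k}.$$
Our choice of $n$ makes $(Km/\pi)\sum_{j\ge n}\delta(j)\le\beta/2$. Theorem 3.4 completes the proof. ∎

**Proof of Theorem 5.1, Part 2.** Suppose $\sum_yv_yP_{ya}=0$ for some group $a$ and some nonzero row vector $v$. Comparing total masses gives $\sum_yv_y=0$.

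For an invertible stochastic matrix $W$, let $P^W$ be obtained by replacing $P_{ya}$ with $\sum_{y'}W_{yy'}P_{y'a}$ in this group. The vector $v^W=vW^{-1}$ annihilates the new laws.

In the real stream under $P^W$, the output $Z_t$ is produced before $y_t$ is revealed. So for each $z$, the variables
$$v^W_{y_t}\,\mathbf 1\{a_t=a,\ Z_t=z\}$$
are bounded martingale differences, and their averages tend to zero almost surely. In the ideal stream, the averages tend to $\sum_yv^W_yQ_y(z)/(Km)$. Exactness therefore implies
$$\Pr\nolimits_{P^W}(v^WQ\ne0)\le\beta.\tag{8}$$

Call $Q$ *nontrivial* if its rows are not all equal, and fix such a $Q$. The rational map $W\mapsto vW^{-1}Q$ is not identically zero on the affine space of matrices with unit row sums. To see this, choose $y$ with $v_y\ne0$, and add a small vector $w$ with zero sum to row $y$ of the identity. Taking the result as $W^{-1}$ gives $v^W=v+v_yw$, and these vectors cannot all annihilate $Q$. Hence the zero set of the map has Lebesgue measure zero in that affine space.

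The laws of the initial sample under the various $P^W$ are dominated by one probability measure, and therefore so are the laws of $Q$. By Fubini's theorem, for almost every stochastic $W$,
$$\Pr\nolimits_{P^W}(Q\text{ is nontrivial and }v^WQ=0)=0.$$
For such $W$, inequality (8) gives $\Pr_{P^W}(Q\text{ is nontrivial})\le\beta$.

Let $W$ tend to the identity through such matrices. The law of the initial sample converges in total variation, so the same bound holds at $P$. ∎
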